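# Neutralizing a Class of Viewpoints with One Linear Classifier: A Ham Sandwich Theorem with Discrepancy Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier is neutral to a viewpoint if its predictions are uncorrelated with that viewpoint. We ask how many features a deterministic linear classifier needs in order to be nearly neutral to a whole, possibly infinite, class of bounded viewpoints. We assume only that the features put no mass on hyperplanes through the origin. In the worst case over such distributions, the answer is the fat-shattering dimension of the symmetric convex hull of the class, up to absolute constants in the scale and in the number of features. It follows that combinatorial discrepancy bounds on $d$ points transfer, with constant loss, to hyperplane cuts in dimension $d$. For $m\ge d$ arbitrary viewpoints, some linear classifier has neutrality risk $O(\sqrt{\ln(2m/d)/d})$, which is optimal in the worst case for $m\le 2^d$. We also bound the loss of accuracy, optimally up to a logarithmic factor, for most linear targets under a Gaussian prior determined by the features. The results concern existence and generalization; we do not give an efficient algorithm.

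**keyword** neutrality, fairness, linear classification, ham sandwich theorem, discrepancy, fat-shattering dimension

## 1 Introduction

In neutralized empirical risk minimization (NERM), introduced by Fukuchi & Sakuma [12], a learner is given a *viewpoint hypothesis* $g$ along with the samples. It seeks an accurate *target hypothesis* $f$ whose binary predictions are uncorrelated with those of $g$. The absolute value of this correlation is the +1/−1 neutrality risk.

Fukuchi & Sakuma bound a convex relaxation of this risk by comparing the NERM solution with the zero hypothesis. However, the zero hypothesis gives a constant classifier, which need not be neutral. With the hinge surrogate, converting their bound back to the +1/−1 risk gives only the trivial value 1. A guarantee for the actual predictions requires that the hypothesis class contain a nearly neutral classifier. For one viewpoint, this follows from a continuity argument. The following scenarios involve many viewpoints.

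**Application 1 (Many opinions)** A news service wants its recommendations to be uncorrelated with its readers' positions on a long list of disputed issues. Each issue has its own predictor, and there may be far more issues than the recommender has parameters.

**Application 2 (Intersecting groups)** An employer wants a linear screening rule to pass about half of the applicants in every sizable group defined by a range of ages and a range of incomes. Each such group is a viewpoint, so there are infinitely many viewpoints.

With $d$ features, the ham sandwich theorem gives exact neutrality to $d-1$ viewpoints. We study what can be guaranteed beyond this number, when the features may be related to the viewpoints in any way.

**Our Contribution.** We prove three groups of results. In all of them, viewpoints take values in $[-1,1]$ and the features put no mass on any hyperplane through the origin.

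First, we characterize the number of features that neutrality requires. Let $v(\mathcal G,\varepsilon)$ be the viewpoint dimension of a class $\mathcal G$, a fat-shattering dimension defined in Section 4. For an absolute constant $\kappa$, more than $\kappa v(\mathcal G,\varepsilon)$ features always admit a linear classifier with neutrality risk at most $\kappa\varepsilon$. With at most $v(\mathcal G,\varepsilon)/2$ features, some distribution forces the risk above $\varepsilon/2$. As a consequence, the attainable risk is at most a constant times the combinatorial discrepancy of $\mathcal G$ on $d$ points, divided by $d$ (in Section 4).

Second, we bound the cost in accuracy. If $d>\kappa v\ge1$, most linear targets under a Gaussian prior can be neutralized by changing an $O(\sqrt{v\ln(3d/v)/d})$ fraction of their predictions, and the result is still linear. With one more feature, any randomized classifier can be made deterministic by a few linear classifiers while nearly keeping its error and neutrality. For viewpoint classes of finite VC dimension, we also bound the +1/−1 generalization neutrality risk of unrelaxed NERM (in Section 5).

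Third, we evaluate the bounds for specific classes. For $p\ge 2$ fixed, the attainable risk is $O(d^{-1/2-1/(2p)})$ against all halfspaces of $p$ attributes and $O((\ln d)^{p-1/2}/d)$ against all boxes (in Section 6).

## 2 Related Works

Lohaus et al. [19] showed that common relaxations of fairness constraints can be satisfied by unfair classifiers. Agarwal et al. [2] and Kearns et al. [17] handle unrelaxed constraints, the latter for rich classes of groups, by returning randomized mixtures of classifiers. Cotter et al. [7] derandomize such mixtures by hashing. These methods do not produce a single linear classifier.

The ham sandwich theorem [26] also holds for signed measures [3], and finding a cut for finite point sets is PPA-complete [10]. Correa et al. [6] apply the signed version repeatedly to obtain mutually orthogonal cuts. Adams et al. [1] extend the theorem to more measures than dimensions through the distribution of zeros of odd maps. To our knowledge, the best simultaneous error of one hyperplane has not previously been characterized for a general class of sets or functions.

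Discrepancy theory [13, 21, 23, 25] balances many sets by giving each point its own sign. Hollender & Meka [15] combine it with topological splitting to treat non-additive set functions. In our problem the signs cannot be chosen independently, because moving a hyperplane changes all of them together. For finitely many viewpoints, the Spencer-type rate could also be derived from the Borsuk–Ulam theorem and the width estimate of Carl & Pajor [4]. Our proof applies to every class.

The closest technical work compares metric entropy with fat-shattering dimension. Mendelson & Vershynin [22] bound the first by the second with a loss of $\ln(1/\varepsilon)$. Rudelson & Vershynin [24] remove this loss when the dimension decays regularly with the scale. Our main new step, Lemma 3, shows that the symmetric convex hull of finitely many functions always has a section of small codimension on which the decay is regular.

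Several other ingredients are borrowed. Lemma 2 is a volume form of the cell-counting inequality in [24], and volumes of coordinate projections or sections are familiar in discrepancy theory [8, 20]. Cohen et al. [5] used Johnson–Lindenstrauss maps to turn entropy bounds into continuous encodings. Theorem 4 uses an elementary form of the waist principle [14] and Lehec's stochastic method for entropy inequalities [18]. Theorem 5 uses the bitwise rounding of Lovász et al. [20].

## 3 Neutrality to a Class of Viewpoints

A sample is a triple $(x,z,y)$ drawn from a probability measure $\rho$ on $X\times\mathbb R^d\times\{-1,1\}$. The viewpoints read the record $x$, the target hypothesis reads the feature vector $z$, and $y$ is the label. This covers the cases $z=x$ and $z=\Phi(x)$ for a feature map $\Phi$.

Let $\mathcal G$ be a nonempty class of measurable functions $g:X\to[-1,1]$. For $w\ne0$, the linear classifier $f_w$ equals $1$ if $w^Tz>0$ and $-1$ otherwise.

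**Definition 1 (neutrality risk to a class).** For $h\in L_2(\rho)$, let
$$C(h,\mathcal G)=\sup_{g\in\mathcal G}\big|{\rm E}[h\,g]\big|.$$

For $h=f_w$ and a single $\pm1$-valued viewpoint, this is the +1/−1 generalization neutrality risk of [12]. Our condition on the distribution is
$$\rho(w^Tz=0)=0\quad\text{for every }w\ne0.\tag{A}$$
It holds whenever $z$ has a density. Under (A), dominated convergence shows that $w\mapsto f_w$ is an odd continuous map from the unit sphere $S^{d-1}$ into $L_2(\rho)$.

### 3.1 Known results

A class $K$ of real functions *$t$-shatters* a finite set $S$ if there is a function $b:S\to\mathbb R$ with the following property: for every $T\subseteq S$, some $a\in K$ satisfies $a\ge b+t$ on $T$ and $a\le b$ on $S\setminus T$. Let ${\rm fat}(K,t)$ be the largest size of such a set.

**Theorem 1 (Rudelson & Vershynin [24, Section 4]).** *There is an absolute constant $c_0$ with the following property. Suppose that ${\rm fat}(K,t)\le V/t$ for all $t\ge1$. Then, for every probability measure $\mu$, every $c_0$-separated subset of $K$ in $L_2(\mu)$ has at most $e^{c_0V}$ elements.*

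We also use four standard results.

- *Borsuk–Ulam theorem.* Every odd continuous map $S^k\to\mathbb R^k$ has a zero.
- *Johnson–Lindenstrauss lemma* [16]. For $N\ge2$ points in a Hilbert space, there is a linear map $\Pi$ into a space of dimension $O(\ln N)$ such that $\|a-b\|\le\|\Pi a-\Pi b\|\le\frac32\|a-b\|$ for all pairs of these points.
- *Radial isotropic position* [9, 11]. Under (A), there is an invertible matrix $Q$ such that $u=Qz/\|Qz\|$ satisfies ${\rm E}[uu^T]=I/d$.
- *Föllmer's drift* (see [18]). Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and let $\gamma(A)>0$. Brownian motion on $[0,1]$ conditioned to end in $A$ can be written as $W_t=B_t+\int_0^tb_r\,dr$. Here $B$ is a Brownian motion, $b$ is adapted, and ${\rm E}\int_0^1\|b_t\|^2dt=2\ln(1/\gamma(A))$.

## 4 Viewpoint Dimension and Attainable Neutrality Risk

In this section, we define the relevant complexity measure and state the characterization. All proofs are in the appendices.

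### 4.1 Viewpoint dimension

**Definition 2 (viewpoint dimension).** For $\varepsilon>0$, let $v(\mathcal G,\varepsilon)$ be the supremum of the numbers $n$ for which there are $x_1,\dots,x_n\in X$ with
$$\sup_{g\in\mathcal G}\Big|\sum_{i=1}^nc_ig(x_i)\Big|\ge\varepsilon\sum_{i=1}^n|c_i|\quad\text{for all }c\in\mathbb R^n.\tag{1}$$

Condition (1) says that every signed weighting of these records is detected by some viewpoint. The records must be distinct, and every subset of them also satisfies (1). Up to a factor of two in the scale, $v$ is the fat-shattering dimension of the symmetric convex hull of $\mathcal G$.

### 4.2 The number of features needed for neutrality

Below, $\kappa$ denotes a single absolute positive integer.

**Theorem 2.** *Let $\varepsilon>0$ and $v=v(\mathcal G,\varepsilon)$.*

1. *If $d>\kappa v$, then for every $\rho$ satisfying (A) there is $w\ne0$ with $C(f_w,\mathcal G)\le\kappa\varepsilon$.*
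2. *If $d\le v/2$, then there is $\rho$ satisfying (A) such that $C(f_w,\mathcal G)>\varepsilon/2$ for every $w\ne0$.*

The first part follows from a stronger statement, which does not require linear classifiers. It says that approximate neutrality to all of $\mathcal G$ is implied by $O(v)$ odd equations.

**Theorem 3.** *Let $v=v(\mathcal G,\varepsilon)$ be finite, and let $w\mapsto h_w$ be an odd continuous map from $S^{d-1}$ into the unit ball of $L_2(\rho)$. Then there is an odd continuous map $\Xi:S^{d-1}\to\mathbb R^{\kappa v}$ such that*
$$\Xi(w)=0\quad\Longrightarrow\quad C(h_w,\mathcal G)\le\kappa\varepsilon.$$

The proof assigns to each non-neutral hypothesis a witness, namely a signed average of the viewpoints that it violates. Every witness has large norm. We then find at most $3v$ records such that the averages vanishing on them have metric entropy $O(v)$. The values at these records, together with $O(v)$ further coordinates, keep every witness away from the origin.

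### 4.3 Transfer of discrepancy bounds

The combinatorial discrepancy of $\mathcal G$ on $n$ points is
$${\rm disc}(\mathcal G,n)=\sup_{S\subseteq X,\ |S|\le n}\ \min_{\sigma\in\{-1,1\}^S}\ \sup_{g\in\mathcal G}\Big|\sum_{x\in S}\sigma_xg(x)\Big|.$$

**Corollary 1.** *For every $\rho$ satisfying (A),*
$$\min_{w\ne0}C(f_w,\mathcal G)\le\kappa^2\,\frac{{\rm disc}(\mathcal G,d)}{d}.$$

Up to a constant factor, a hyperplane in any $d$ features therefore balances the whole population as well as freely chosen signs balance the worst $d$ individuals. If the signs are replaced by weights in $[-1,1]$ of which at least half equal $\pm1$, the same proof loses only a factor of two.

## 5 Accuracy and Generalization Neutrality Risk Bound

Theorem 2 does not involve the labels. In this section, we show that neutral classifiers can also be accurate, and then return to NERM.

### 5.1 Neutral linear classifiers near a target

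Some targets cannot be neutralized cheaply. For example, a target may itself be a viewpoint. We show that such targets are exponentially rare. Let $Q$ put the features in radial isotropic position, and let $\pi$ be the law of $Q^T\xi$ with $\xi\sim\gamma$. This prior depends only on the distribution of $z$. For spherically symmetric features, we may take $\pi=\gamma$.

**Theorem 4.** *Assume (A), and suppose that $\ell=\kappa v(\mathcal G,\varepsilon)+1\le d$. Let $s>0$. With probability at least $1-e^{-s}$ over $w^*\sim\pi$, there is $w\ne0$ such that $C(f_w,\mathcal G)\le\kappa\varepsilon$ and*
$$\rho(f_w\ne f_{w^*})\le11\sqrt{\frac{\ell\ln(3d/\ell)}{d}}+3\sqrt{\frac sd}.$$

The right-hand side also bounds the increase in classification error, whatever the labels are. Since $s$ may be proportional to $d$, the theorem also applies to rare targets, including ones whose correlation with a viewpoint is a small constant.

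The first term is optimal up to the logarithm. To see this, let $x=z$ be standard Gaussian, and take the signs of the first $m$ coordinates as viewpoints. Then $v(\mathcal G,\varepsilon)\le m$ for every $\varepsilon$. As $\varepsilon\to0$, neutrality forces the first $m$ coordinates of a unit vector $w$ to zero. For a typical target, this changes a fraction of order $\sqrt{m/d}$ of the predictions.

### 5.2 Rounding a randomized classifier

Every target can be handled if we allow several hyperplanes and access to a randomized solution. We identify a randomized classifier with its mean $h:X\times\mathbb R^d\to[-1,1]$. Its error is ${\rm err}(h)=(1-{\rm E}[yh])/2$.

**Theorem 5.** *Assume (A) and $d>\kappa v(\mathcal G,\varepsilon)+1$. For every randomized classifier $h$ and integer $L\ge1$, there are $w_1,\dots,w_L$ and a $\pm1$-valued function $\tilde h$ of $(h,f_{w_1},\dots,f_{w_L})$ such that*
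$$|{\rm err}(\tilde h)-{\rm err}(h)|\le2^{-L-1},\qquad C(\tilde h,\mathcal G)\le C(h,\mathcal G)+2\kappa\varepsilon+2^{-L}.$$

One may take $h$ to be the score of the neutral SVM of [12], clipped to $[-1,1]$. Since $\max(0,1-t)\ge1-{\rm clip}(t)$, the error of $h$ is at most half the hinge risk. Likewise, $|{\rm E}[hg]|$ is at most the hinge-relaxed neutrality risk minus one for each $\pm1$-valued $g$. Theorem 5 then converts the relaxed guarantee into a guarantee for deterministic predictions.

### 5.3 Generalization neutrality risk bound for NERM

Given $n$ i.i.d. samples, let $C_n$ be the empirical version of $C$. Let $\phi\ge0$ be a continuous loss, $\lambda\ge0$ and $\eta>0$. The unrelaxed NERM objective is
$$\frac1n\sum_{i=1}^n\phi(y_iw^Tz_i)+\lambda\|w\|^2+\eta\,C_n(f_w,\mathcal G),\qquad w\ne0.\tag{2}$$

**Corollary 2.** *Assume (A). Let $\mathcal G$ be a countable $\pm1$-valued class of VC dimension $V$. With probability at least $1-\delta$, every $\hat w$ within $\zeta$ of the infimum of (2) satisfies*
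$$C(f_{\hat w},\mathcal G)\le\kappa^2\frac{{\rm disc}(\mathcal G,d)}d+\frac{\phi(0)+\zeta}\eta+O\left(\sqrt{\frac{d+V+\ln(1/\delta)}n}\right).$$

This has the form of Theorem 3 in [12], but it controls the +1/−1 risk for all viewpoints at once. Countability is assumed only for measurability.

## 6 Specific Viewpoint Classes

Table 1 combines Corollary 1 with known discrepancy bounds. Each row holds for every distribution satisfying (A). In the rows involving $p\ge2$, the constants may depend on $p$.

**Table 1.** Neutrality risk attained by some linear classifier with $d\ge2$ features.

| Viewpoint class | Discrepancy bound used | Neutrality risk |
|---|---|---|
| Any $m\ge d$ viewpoints | Spencer [25] | $O(\sqrt{\ln(2m/d)/d})$ |
| $\pm1$-valued, VC dimension $V\ge1$ | random signs | $O(\sqrt{V/d})$ |
| All halfspaces of $\mathbb R^p$ | Matoušek [21] | $O(d^{-1/2-1/(2p)})$ |
| Indicators of all axis-parallel boxes in $\mathbb R^p$ | Nikolov [23] | $O((\ln d)^{p-1/2}/d)$ |
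| Indicators of groups, each record in at most $t$ | partial signs [13, 25] | $O(\sqrt t/d)$ |

For example, suppose that $x\in\mathbb R^p$ has a density, and let $z$ list its monomials of degree at most $r$, as in a polynomial kernel. Then (A) holds and $d=\binom{p+r}p$. By the third row, some polynomial classifier of degree at most $r$ has neutrality risk $O(r^{-(p+1)/2})$ against all linear viewpoints simultaneously.

The first row cannot be improved even when the viewpoints are linear classifiers of the same Gaussian features.

**Proposition 1.** *Let $x=z$ be standard Gaussian in $\mathbb R^d$, and let $m\ge d$. There is a class $\mathcal G$ of at most $m$ linear viewpoints such that, for an absolute constant $c>0$ and all $w\ne0$,*
$$C(f_w,\mathcal G)\ge c\min\{1,\sqrt{\ln(2m/d)/d}\}.$$

## 7 Conclusion

Under condition (A), we determined up to absolute constants how many features guarantee the existence of a linear classifier that is nearly neutral to a class of viewpoints. This transfers discrepancy bounds to hyperplane cuts and gives a bound on the unrelaxed neutrality risk of NERM. We also showed that neutral linear classifiers lie close to most linear targets when $d$ is much larger than the viewpoint dimension.

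Two questions remain open. The first is which of these bounds can be attained in polynomial time, since our proofs rely on the Borsuk–Ulam theorem. The second is whether the logarithm in Theorem 4 is necessary.

## References

1. Adams, H., Bush, J., Frick, F.: The topology of projective codes and the distribution of zeros of odd maps. arXiv:2106.14677 (2021)
2. Agarwal, A., Beygelzimer, A., Dudík, M., Langford, J., Wallach, H.: A reductions approach to fair classification. In: ICML (2018)
3. Akopyan, A., Karasev, R.: Cutting the same fraction of several measures. Discrete Comput. Geom. 49 (2013)
4. Carl, B., Pajor, A.: Gelfand numbers of operators with values in a Hilbert space. Invent. Math. 94 (1988)
5. Cohen, A., DeVore, R., Petrova, G., Wojtaszczyk, P.: Optimal stable nonlinear approximation. Found. Comput. Math. 22 (2022)
6. Correa, J., Griesbach, S.M., Harb, E., Hommelsheim, F., Jlibene, R., Livanos, V., Solan, E.: Separating measures by hyperplanes. arXiv:2611.09166 (2026)
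7. Cotter, A., Gupta, M., Narasimhan, H.: On making stochastic classifiers deterministic. In: NeurIPS (2019)
8. Dadush, D., Nikolov, A., Talwar, K., Tomczak-Jaegermann, N.: Balancing vectors in any norm. In: FOCS (2018)
9. Dümbgen, L., Tyler, D.E.: On the breakdown properties of some multivariate M-functionals. Scand. J. Statist. 32 (2005)
10. Filos-Ratsikas, A., Goldberg, P.W.: The complexity of splitting necklaces and bisecting ham sandwiches. In: STOC (2019)
11. Forster, J.: A linear lower bound on the unbounded error probabilistic communication complexity. J. Comput. Syst. Sci. 65 (2002)
12. Fukuchi, K., Sakuma, J.: Neutralized empirical risk minimization with generalization neutrality bound. arXiv:1511.01987 (2015)
13. Giannopoulos, A.: On some vector balancing problems. Studia Math. 122 (1997)
14. Gromov, M.: Isoperimetry of waists and concentration of maps. Geom. Funct. Anal. 13 (2003)
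15. Hollender, A., Meka, R.: Discrepancy beyond additive functions with applications to fair division. Preprint (2025)
16. Johnson, W.B., Lindenstrauss, J.: Extensions of Lipschitz mappings into a Hilbert space. Contemp. Math. 26 (1984)
17. Kearns, M., Neel, S., Roth, A., Wu, Z.S.: Preventing fairness gerrymandering: auditing and learning for subgroup fairness. In: ICML (2018)
18. Lehec, J.: Representation formula for the entropy and functional inequalities. Ann. Inst. H. Poincaré Probab. Statist. 49 (2013)
19. Lohaus, M., Perrot, M., von Luxburg, U.: Too relaxed to be fair. In: ICML (2020)
20. Lovász, L., Spencer, J., Vesztergombi, K.: Discrepancy of set-systems and matrices. European J. Combin. 7 (1986)
21. Matoušek, J.: Tight upper bounds for the discrepancy of half-spaces. Discrete Comput. Geom. 13 (1995)
22. Mendelson, S., Vershynin, R.: Entropy and the combinatorial dimension. Invent. Math. 152 (2003)
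23. Nikolov, A.: Tighter bounds for the discrepancy of boxes and polytopes. Mathematika 63 (2017)
24. Rudelson, M., Vershynin, R.: Combinatorics of random processes and sections of convex bodies. Ann. of Math. 164 (2006)
25. Spencer, J.: Six standard deviations suffice. Trans. Amer. Math. Soc. 289 (1985)
26. Stone, A.H., Tukey, J.W.: Generalized "sandwich" theorems. Duke Math. J. 9 (1942)

## A Proof of Theorem 3

For a class $K$ and a finite set $S$, let $K|_S\subseteq\mathbb R^S$ be the set of restrictions to $S$. Its volume is taken in $\mathbb R^S$. A nonempty set in dimension zero has volume one.

**Lemma 1.** *Let $K$ be convex and symmetric, with $K|_S$ compact. If $K$ $t$-shatters $S$, then $[-t/2,t/2]^S\subseteq K|_S$.*

*Proof.* Fix $c\in\mathbb R^S$. Let $a$ and $a'$ be the functions that shattering provides for $T=\{x:c_x>0\}$ and for its complement. Then $(a-a')/2\in K$, and its inner product with $c$ is at least $t\|c\|_1/2$. Hence the support function of $K|_S$ dominates that of the cube. ∎

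**Lemma 2.** *Let $M\subseteq\mathbb R^s$ be compact and convex. Suppose that no projection of $M$ onto more than $v$ coordinates contains a translate of the unit cube. Then*
$${\rm vol}(M)\le\sum_{|\sigma|\le v}{\rm vol}(M|_\sigma),$$
*where $\sigma$ ranges over subsets of the coordinates.*

*Proof.* For a compact convex set $N$, let $P_iN$ be its projection that deletes coordinate $i$, and let $E_iN=N\cap(N-e_i)$. Both sets are compact and convex. A fiber of $N$ of length $r$ in direction $e_i$ becomes a fiber of $E_iN$ of length $(r-1)_+$. By Fubini's theorem,
$${\rm vol}(N)\le{\rm vol}(E_iN)+{\rm vol}(P_iN).$$
Applying this for $i=1,\dots,s$ gives ${\rm vol}(M)\le\sum_\sigma{\rm vol}(M_\sigma)$. Here $M_\sigma\subseteq\mathbb R^\sigma$ is obtained by using $E_i$ for $i\in\sigma$ and $P_i$ otherwise.

Convexity gives $E_iN+[0,1]e_i\subseteq N$, and projections preserve inclusions. By induction over the steps, $M_\sigma+[0,1]^\sigma\subseteq M|_\sigma$. Thus $M_\sigma\subseteq M|_\sigma$, and $M_\sigma$ is empty when $|\sigma|>v$. ∎

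**Lemma 3.** *Let $K$ be the symmetric convex hull of finitely many bounded functions on $X$. Suppose that ${\rm fat}(K,1)\le v$ for an integer $v\ge1$. Then there is $S\subseteq X$ with $|S|\le3v$ such that $K_0=\{a\in K:a|_S=0\}$ satisfies*
$${\rm fat}(K_0,t)\le87v/t\quad\text{for all }t\ge1.$$

*Proof.* For finite $S\subseteq X$, put $U(S)=4^{-|S|}{\rm vol}(K|_S)$. This vanishes when $|S|$ exceeds the number of generating functions, so $U$ is bounded. Also $U(\emptyset)=1$. Choose $S$ with $U(S)\ge\frac12\sup U$, and write $s=|S|$. Then ${\rm vol}(K|_S)>0$, and for every finite $S'$,
$${\rm vol}(K|_{S'})\le2\cdot4^{|S'|-s}\,{\rm vol}(K|_S).\tag{3}$$

We first bound $s$. If a projection of $K$ contains a translate of the unit cube, its coordinates are 1-shattered. So Lemma 2 applies to $K|_S$. Combining it with (3) gives $1\le2^s\cdot2\cdot4^{v-s}$. Hence $s\le2v+1\le3v$.

Next, suppose that $K_0$ $t$-shatters a set $T$ of size $r\ge1$, where $t\ge1$. Then $r\le v$, and $T$ is disjoint from $S$. By Lemma 1, the convex set $M=K|_{S\cup T}$ contains $\{0\}^S\times[-t/2,t/2]^T$. For $0<\theta<1$, it follows that
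$$M\supseteq(1-\theta)M+\{0\}^S\times[-\theta t/2,\theta t/2]^T.$$
The fiber of $M$ above each point of $(1-\theta)K|_S$ therefore contains a cube of side $\theta t$. Using (3),
$$(1-\theta)^s(\theta t)^r\le\frac{{\rm vol}(M)}{{\rm vol}(K|_S)}\le2\cdot4^r\le8^r.$$
Take $\theta=r/(r+3v)$. Then $\theta\ge r/(4v)$ and $(1-\theta)^s\ge(1+r/(3v))^{-3v}\ge e^{-r}$. Thus $\theta t\le8e$, which gives $r\le32ev/t\le87v/t$. ∎

*Proof of Theorem 3.* If $v=0$, then $|g(x)|<\varepsilon$ for all $g$ and $x$, and the claim is immediate. Assume $v\ge1$. Norms of functions are taken in $L_2(\rho)$.

**Step 1: a finite subclass.** The functions $w\mapsto{\rm E}[h_wg]$, for $g\in\mathcal G$, are uniformly bounded and equicontinuous on the sphere. By the Arzelà–Ascoli theorem, there are $g_1,\dots,g_m\in\mathcal G$ such that $F_j(w)={\rm E}[h_wg_j]$ satisfy
$$C(h_w,\mathcal G)\le\max_j|F_j(w)|+\varepsilon\quad\text{for all }w.\tag{4}$$
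Let
$$K=\Big\{\frac1{2\varepsilon}\sum_j\alpha_jg_j:\|\alpha\|_1\le1\Big\}.$$
By Lemma 1, every set that $K$ 1-shatters satisfies (1). Hence ${\rm fat}(K,1)\le v$. Take $S$ and $K_0$ from Lemma 3.

**Step 2: an odd map that detects large norm.** Take a maximal $c_0$-separated subset of $K_0$, and let $\mathcal N$ be its union with its negative. Every element of $K_0$ is within $c_0$ of $\mathcal N$. By Theorem 1, $|\mathcal N|\le2e^{87c_0v}$. Let $\Pi$ be a Johnson–Lindenstrauss map for $\mathcal N\cup\{0\}$. For $a\in K$, define
$$\Theta(a)=\Big(a|_S,\ \sum_{b\in\mathcal N}(2c_0-\|a-b\|)_+\,\Pi b\Big).$$
This map has $O(v)$ coordinates. It is odd, bounded, and continuous in the coefficients $\alpha$. We claim that
$$\|a\|\ge10c_0\quad\Longrightarrow\quad\Theta(a)\ne0.\tag{5}$$

This is clear if $a|_S\ne0$. Otherwise $a\in K_0$, so some $b_0\in\mathcal N$ has positive weight in the sum. Then $\|\Pi b_0\|\ge\|b_0\|\ge8c_0$. Every $b$ with positive weight satisfies $\|b-b_0\|\le4c_0$, and hence $\|\Pi b-\Pi b_0\|\le6c_0$. The weighted average of the vectors $\Pi b$ thus has norm at least $2c_0$. This proves (5).

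**Step 3: witnesses.** Put
$$\alpha_j(w)={\rm sgn}(F_j(w))\,\big(|F_j(w)|-20c_0\varepsilon\big)_+ .$$
The map $\alpha$ is odd and continuous. When $\alpha(w)\ne0$, define
$$a_w=\frac1{2\varepsilon\|\alpha(w)\|_1}\sum_j\alpha_j(w)g_j\in K.$$
Since $\|h_w\|\le1$, we have $\|a_w\|\ge{\rm E}[h_wa_w]\ge10c_0$.

Set $\Xi(w)=\|\alpha(w)\|_1\Theta(a_w)$ if $\alpha(w)\ne0$, and $\Xi(w)=0$ otherwise. This map is odd. It is continuous, including where $\alpha$ vanishes, because $\Theta$ is bounded. By (5), $\Xi(w)=0$ implies $\alpha(w)=0$. Then (4) gives $C(h_w,\mathcal G)\le(20c_0+1)\varepsilon$. Choosing $\kappa$ large enough and padding $\Xi$ with zero coordinates completes the proof. ∎

## B Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* For the first part, apply Theorem 3 with $h_w=f_w$. Since $d-1\ge\kappa v$, the Borsuk–Ulam theorem gives a zero of $\Xi$.

For the second part, take $x_1,\dots,x_{2d}$ satisfying (1). Choose $z_1,\dots,z_{2d}\in\mathbb R^d$ such that any $d$ of them are linearly independent. The $d$-th smallest of the numbers $|w^Tz_i|$ is a positive continuous function of $w\in S^{d-1}$. It is therefore bounded below by some $r>0$.

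Draw $i$ uniformly, set $x=x_i$ and $y=1$, and draw $z$ uniformly from the ball of radius $r/2$ around $z_i$. Then (A) holds. For every $w\ne0$, the classifier $f_w$ is constant on at least $d+1$ of the balls. The numbers $c_i={\rm E}[f_w\mid i]/(2d)$ thus satisfy $\|c\|_1>1/2$. Since ${\rm E}[f_wg]=\sum_ic_ig(x_i)$, condition (1) gives $C(f_w,\mathcal G)>\varepsilon/2$. ∎

*Proof of Corollary 1.* Let $n=\lceil d/\kappa\rceil\le d$ and $\varepsilon>{\rm disc}(\mathcal G,d)/n$. Any $n$ records admit signs that violate (1), so $v(\mathcal G,\varepsilon)\le n-1<d/\kappa$. Theorem 2 gives a classifier with risk at most $\kappa\varepsilon$. Now let $\varepsilon$ decrease to ${\rm disc}(\mathcal G,d)/n$. The minimum is attained because $w\mapsto C(f_w,\mathcal G)$ is continuous on the sphere. ∎

## C Proof of Theorem 4

Let $u=Qz/\|Qz\|$, so that $\|u\|=1$ and ${\rm E}[uu^T]=I/d$. For $\theta\in\mathbb R$, define
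$$D_\theta(\xi,\xi')={\rm Pr}_u\big(\text{exactly one of }\xi^Tu,\ \xi'^Tu\text{ exceeds }\theta\big).$$
In particular, $D_0(\xi,\xi')$ is the probability that $f_{Q^T\xi}$ and $f_{Q^T\xi'}$ disagree. We first prove a concentration bound for these distances.

**Lemma 4.** *Let $F:\mathbb R^d\to\mathbb R$ be Borel, with $|F(\xi)-F(\xi')|\le D_\theta(\xi,\xi')$ for all $\xi,\xi'$. If $\gamma(A)\ge e^{-H}$, then*
$$\big|{\rm E}_\gamma[F\mid A]-{\rm E}_\gamma[F]\big|\le3\sqrt{H/d}.$$

*Proof.* The oscillation of $F$ is at most one, so we may assume $H\le d$. For $t<1$, let $F_t(\xi)={\rm E}[F(\xi+\sqrt{1-t}\,G)]$ with $G\sim\gamma$. Let $p_t(r)$ be the density of $N(0,1-t)$ at $r-\theta$.

Apply the hypothesis on $F$ to a difference quotient of $F_t$ in a unit direction $e$, and average over $G$. In the limit,
$$|e^T\nabla F_t(\xi)|\le{\rm E}_u\big[|e^Tu|\,p_t(\xi^Tu)\big].$$
The Cauchy–Schwarz inequality and isotropy then give
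$$\|\nabla F_t(\xi)\|^2\le\frac1d\,{\rm E}_u\big[p_t(\xi^Tu)^2\big].\tag{6}$$

Let $W_t=B_t+\int_0^tb_r\,dr$ be Brownian motion conditioned to end in $A$. Then ${\rm E}\int_0^1\|b_t\|^2dt\le2H$. Fix $T<1$ and put
$$J_u={\rm E}\int_0^Tp_t(W_t^Tu)^2dt<\infty.$$
Since $F_t$ solves the backward heat equation, Itô's formula and (6) yield
$$\big|{\rm E}[F_T(W_T)]-F_0(0)\big|=\Big|{\rm E}\int_0^T\nabla F_t(W_t)^Tb_t\,dt\Big|\le\sqrt{\frac{2H}d\,{\rm E}_u[J_u]}.\tag{7}$$

To bound $J_u$, let $\Psi$ be the standard normal distribution function and put
$$M_t=\Psi\Big(\frac{W_t^Tu-\theta}{\sqrt{1-t}}\Big)-\frac12.$$
Then $|M_t|\le\frac12$ and $dM_t=p_t(W_t^Tu)\,(u^TdB_t+u^Tb_t\,dt)$. Itô's formula for $M_t^2$ gives
$$J_u\le\frac14+{\rm E}\int_0^Tp_t(W_t^Tu)\,|u^Tb_t|\,dt\le\frac14+\frac{J_u}2+\frac12{\rm E}\int_0^T(u^Tb_t)^2dt.$$
Averaging over $u$, we obtain ${\rm E}_u[J_u]\le\frac12+2H/d\le\frac52$. So (7) is at most $\sqrt{5H/d}$.

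Finally, let $T\to1$. Under Wiener measure, $F_T(W_T)\to F(W_1)$ almost surely by martingale convergence. The same holds after conditioning on $W_1\in A$. Since $F$ is bounded and $F_0(0)={\rm E}_\gamma[F]$, the lemma follows. ∎

*Proof of Theorem 4.* Apply Theorem 3 to the family $\xi\mapsto f_{Q^T\xi}$, and let $Z\subseteq S^{d-1}$ be the zero set of $\Xi$. This set is compact, and its elements give classifiers with neutrality risk at most $\kappa\varepsilon$. By the Borsuk–Ulam theorem, $Z$ meets every subspace of dimension $\ell$. It suffices to bound
$$F(\xi)=\min_{\xi'\in Z}D_0(\xi,\xi').$$
By the triangle inequality, $F$ satisfies the hypothesis of Lemma 4 with $\theta=0$.

Put $\beta=\ell/d$ and $H=\ell\ln(3/\beta)$. Let $A$ be the set of nonzero $\xi$ for which $\xi/\|\xi\|$ is within Euclidean distance $\beta$ of $Z$.

A uniform direction can be sampled by choosing a uniform $\ell$-dimensional subspace and then a uniform unit vector in it. The unit sphere of that subspace contains a point of $Z$. It is also covered by at most $(3/\beta)^\ell$ caps of radius $\beta$, so each such cap has probability at least $(\beta/3)^\ell$. Hence $\gamma(A)\ge e^{-H}$.

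For $\xi\in A$, some positive multiple $\xi'$ of a point of $Z$ satisfies $\|\xi-\xi'\|\le\beta\|\xi\|$. If the two classifiers disagree at $u$, then $|\xi^Tu|\le|(\xi-\xi')^Tu|$. With $\tau=\sqrt\beta$, Chebyshev's inequality gives
$$F(\xi)\le{\rm Pr}_u(-\tau<\xi^Tu\le\tau)+\frac{\beta^2\|\xi\|^2}{d\tau^2}.$$

The first term equals ${\rm Pr}_u(\xi^Tu>-\tau)-{\rm Pr}_u(\xi^Tu>\tau)$, and its mean under $\gamma$ is at most $\tau$. Applying Lemma 4 with $\theta=-\tau$ and $\theta=\tau$ shows that its mean given $A$ is at most $\tau+6\sqrt{H/d}$. The event $A$ depends only on the direction of $\xi$, so the second term has conditional mean $\beta$. Since $\beta\le\tau\le\sqrt{H/d}$,
$${\rm E}_\gamma[F\mid A]\le8\sqrt{H/d}.$$
Another application of Lemma 4 gives ${\rm E}_\gamma[F]\le11\sqrt{H/d}$.

If the event $\{F>{\rm E}_\gamma[F]+3\sqrt{s/d}\}$ had probability at least $e^{-s}$, conditioning on it would contradict Lemma 4. This proves the theorem. ∎

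## D Proof of Theorem 5

Let $\Lambda_j$ be the grid in $[-1,1]$ with endpoints $\pm1$ and spacing $2^{1-j}$. Round $h$ to a nearest point of $\Lambda_L$, and call the result $h_L$. Then $|h-h_L|\le2^{-L}$.

For $j=L,\dots,1$, suppose that $h_j$ takes values in $\Lambda_j$. Let $I_j$ be the indicator of the event $h_j\notin\Lambda_{j-1}$. Apply Theorem 3 to the family $w\mapsto I_jf_w$, and append the odd continuous coordinate ${\rm E}[yI_jf_w]$ to $\Xi$. Since $d-1\ge\kappa v(\mathcal G,\varepsilon)+1$, the Borsuk–Ulam theorem gives $w_j$ with
$$C(I_jf_{w_j},\mathcal G)\le\kappa\varepsilon,\qquad{\rm E}[yI_jf_{w_j}]=0.$$
The function $h_{j-1}=h_j+2^{1-j}I_jf_{w_j}$ takes values in $\Lambda_{j-1}$.

Set $\tilde h=h_0$, which is $\pm1$-valued. Then ${\rm E}[y\tilde h]={\rm E}[yh_L]$, and
$$C(\tilde h-h_L,\mathcal G)\le\sum_{j=1}^L2^{1-j}\kappa\varepsilon\le2\kappa\varepsilon.$$
Both claims now follow from $|h-h_L|\le2^{-L}$. ∎

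## E Proof of Corollary 2

The growth function of the class $\{f_wg\}$ is at most the product of the growth functions of the two factors. Its VC dimension is therefore $O(d+V)$. By the standard VC uniform convergence bound, with probability at least $1-\delta$,
$$\sup_{w\ne0}|C_n(f_w,\mathcal G)-C(f_w,\mathcal G)|\le\Delta,\qquad\Delta=O\big(\sqrt{(d+V+\ln(1/\delta))/n}\big).$$
Let $w_0$ be given by Corollary 1. Multiplying $w_0$ by $t>0$ does not change its classifier. Letting $t\to0$ shows that the infimum of (2) is at most $\phi(0)+\eta(C(f_{w_0},\mathcal G)+\Delta)$. The first two terms of (2) are nonnegative, so
$$C(f_{\hat w},\mathcal G)\le C_n(f_{\hat w},\mathcal G)+\Delta\le C(f_{w_0},\mathcal G)+\frac{\phi(0)+\zeta}\eta+2\Delta.\qquad∎$$

## F Proof of Proposition 1

Let $r=\max\{1,\min\{d,\lfloor\log_5(m/d)\rfloor\}\}$. Split the coordinates into $\lceil d/r\rceil\le2d/r$ blocks of size at most $r$. If $r=1$, take the $d$ coordinate vectors. Otherwise, take a $\frac12$-net of the unit sphere of each block, with at most $5^r$ points per block. In either case there are at most $m$ unit vectors $q$. Let $\mathcal G$ consist of the classifiers $f_q$.

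For a unit vector $w$, some block of $w$ has norm at least $\sqrt{r/(2d)}$. Hence some $q$ satisfies $|w^Tq|\ge\frac12\sqrt{r/(2d)}$. For Gaussian features,
$$|{\rm E}[f_wf_q]|=\frac2\pi\arcsin|w^Tq|\ge\frac1\pi\sqrt{\frac r{2d}}.$$
Since $r$ is at least an absolute constant times $\min\{d,\ln(2m/d)\}$, the claim follows. ∎
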